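# The Value of Memory in Risk-sensitive Planning: A Cube-Root Law for the Entropic Optimality Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *optimality front* of a Markov Decision Process (MDP) collects the Markov policies that maximize an Entropic Risk Measure. It has been proposed, without an error bound, as a substitute for the history-dependent policies that optimize the Value at Risk (VaR) and the Conditional Value at Risk (CVaR). We determine how much memory it takes to beat it. In a mixing MDP with state space $\mathcal X$ and horizon $H$, a Markov policy gains at most a constant over the front, and a policy with $w$ memory states gains $\tilde O((|\mathcal X|wH)^{1/3})$. The gain is polylogarithmic when $|\mathcal X|w$ is bounded. For VaR, the cube root is attained up to a factor $H^{o(1)}$ throughout the range $\log^2H\le w\le\sqrt H$. For both metrics, beating the front by $\Delta$ requires a policy table with $\tilde\Omega(\Delta^3)$ entries, and this exponent is optimal.

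## 1 Introduction

There are two main ways to plan for a tail metric. The exact one adds the accumulated reward to the state [2], which enlarges both the dynamic program and the resulting policy. The cheap one keeps the original states and optimizes an Entropic Risk Measure (EntRM), which has a Bellman equation [10], as a proxy [9, 13].

Marthe, Bounan, Garivier and Vernade [11] refine the cheap approach. They compute the EntRM-optimal policies for all risk parameters, which they call the Optimality Front, and return the member that scores best on the true metric. In their inventory experiment this beats the Markov baselines but falls well short of the history-dependent optimum. They leave open whether the method admits any relevant error bound.

We give such a bound for mixing MDPs, against policies with any amount of memory. It describes the trade-off between the two approaches. Up to a horizon-free constant, the front extracts everything that a Markov policy can. A few bits of memory add little. About $2\log_2\log H$ bits can already add $H^{1/3-o(1)}$ to the VaR, and beyond that point the gain grows as the cube root of the number of memory states.

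The difficulty is that a policy with memory can destroy the mixing of the MDP, so its return need not be close to Gaussian. We bound the return, path by path, by the value of the front plus a self-normalized martingale term. We then prove a central limit theorem for such terms that uses no mixing, only the number of states.

## 2 Risk-Sensitive Planning with Limited Memory

### 2.1 MDPs and policies

An MDP has finite sets of states $\mathcal X$ and actions $\mathcal A$, a horizon $H\ge3$ and a fixed initial state $x_1$. At step $h$, the pair $(r_h,x_{h+1})$ is drawn from a finitely supported law that depends on $(h,x_h,a_h)$, with $|r_h|\le1$. The return is $R^\pi=\sum_{h\le H}r_h$.

**Memory.** A policy in $\Pi_w$ maintains $m_h\in\{1,\dots,w\}$, with $m_1=1$. It draws $a_h$ from a law depending on $(h,x_h,m_h)$, and $m_{h+1}$ from a law depending on $(h,x_h,m_h,a_h,r_h,x_{h+1})$. Thus $\Pi_1$ is the set of randomized Markov policies. The class $\Pi_w$ contains the output of any planner that augments the state with a $w$-valued variable, such as a discretized budget or risk level.

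**Mixing.** The MDP is *$\tau$-mixing* if, for every Markov policy, every $h\le H+1-\tau$ and all $x,x'$, the laws of $x_{h+\tau}$ given $x_h=x$ and given $x_h=x'$ are within $1/4$ in total variation. Nothing is assumed about policies with memory.

### 2.2 Risk metrics and earlier work

Fix $\alpha\in(0,1/2)$, and let $\rho$ be one of
$$\mathrm{VaR}_\alpha[R]=\inf\{t:\Pr(R\le t)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha[R]=\max_t\Big\{t-\tfrac1\alpha\mathbb E(t-R)_+\Big\},$$
the second formula being that of [16]. Let $Z$ be standard Gaussian, with distribution function $\Phi$, and put $z=-\Phi^{-1}(\alpha)>0$. Then $\rho[\mu+\sigma Z]=\mu-k\sigma$, where $k=z$ for VaR and $k=\Phi'(z)/\alpha>z$ for CVaR.

**The Optimality Front.** Let $\mathrm{EntRM}_\beta[R]=\beta^{-1}\log\mathbb Ee^{\beta R}$, equal to the mean at $\beta=0$. For $\theta\ge0$, write $V^\theta_h(x)$ for the optimal $\mathrm{EntRM}_{-\theta}$ of the rewards from $(h,x)$ onward. Dynamic programming gives a deterministic Markov policy $\pi^*_{-\theta}$ that attains it from every $(h,x)$. The front is $\Pi^*=\{\pi^*_\beta:\beta\le0\}$, with ties broken arbitrarily. We study the *value of memory*
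$$G_\rho(w)=\sup_{\pi\in\Pi_w}\rho[R^\pi]-\max_{\pi\in\Pi^*}\rho[R^\pi].$$

**Known limitations.** The guarantees of [9, 13] concern the proxy itself, namely the Chernoff bound or the Entropic Value at Risk [1]. Small examples show that Markov policies can be suboptimal for CVaR [18]. For fixed routes with Gaussian costs, sweeping a mean-variance parameter is exact [15], and our case $w=1$ rests on the same idea.

**The coin problem.** Our bounds are related to detecting the bias of a coin from $n$ flips with few memory states. Boundedly many states detect only inverse polylogarithmic biases [6, 17]. Braverman, Garg and Zamir [5] showed that with logarithmically many states the threshold is $n^{-1/3}$. The exponent $1/3$ first appears in their work, and our lower bound adapts their recursive construction. In planning, the memory also controls the law of the noise, and the objective is a quantile of the accumulated sum.

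**Notation.** We write $\ell=\log H$ and $\operatorname{sp}f=\max f-\min f$. Constants $c,C>0$ depend only on $(\alpha,\tau)$ and may change from line to line.

## 3 The Value of Memory

**Theorem 1 (guarantee for the front).** *Consider a $\tau$-mixing MDP, let $\rho$ be $\mathrm{VaR}_\alpha$ or $\mathrm{CVaR}_\alpha$, and put $W=|\mathcal X|w$. Then*
$$G_\rho(1)\le C,\qquad G_\rho(w)\le C\,(WH)^{1/3}\log^4H,\qquad G_\rho(w)\le C_W(\log H)^{W+6},$$
*where $C_W$ also depends on $W$. No history-dependent policy beats the front by more than $C\sqrt H$.*

**Theorem 2 (lower bounds).** *Let $H$ be large enough in terms of $\alpha$, let $\log^2H\le w\le\sqrt H$, and put*
$$a=\frac{(wH)^{1/3}}{H^{2/\log w}\,\log H}.$$
*There are MDPs with one state and two actions in which, respectively,*
$$G_{\mathrm{VaR}}(w)\ge c\,a\qquad\text{and}\qquad G_{\mathrm{CVaR}}(w)\ge c\,a^2/\sqrt H.$$
*The first MDP does not depend on $w$. For fixed $w\ge4$ and large $H$, it also satisfies $G_{\mathrm{VaR}}(w)\ge c_w(\log H)^{\lfloor w/2\rfloor-1}$.*

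For fixed $\alpha$, $\tau$ and $|\mathcal X|$, the two theorems give the following picture.

| Memory states $w$ | Largest VaR gain over the front |
|---|---|
| $1$ | $O(1)$ |
| fixed, at least $4$ | $(\log H)^{\Theta(w)}$ |
| $\log^2H\le w\le\sqrt H$ | $(wH)^{1/3}H^{\pm o(1)}$ |
| $H^{\epsilon}\le w\le \sqrt H$, with $\epsilon>0$ fixed | $\tilde\Theta((wH)^{1/3})$ |
| at least $\sqrt H$, or unlimited | $\tilde\Theta(\sqrt H)$ |

**The cost of state augmentation.** A policy in $\Pi_w$ is a table indexed by $|\mathcal X|wH$ triples. By Theorem 1, beating the front by $\Delta$ requires at least $c\Delta^3/\log^{12}H$ entries, however the added variable is designed. Theorem 2 at $w=\lfloor\sqrt H\rfloor$ shows that the exponent $3$ is optimal for both metrics.

**Threshold probabilities.** If some $\pi\in\Pi_w$ has $\Pr(R^\pi<t)<\alpha$, then some member of the front has $\Pr(R<t-G_{\mathrm{VaR}}(w))\le\alpha$. Theorem 1 therefore also covers the third objective of [11].

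## 4 Structural Insights into Policies with Memory

Theorem 1 follows from four propositions, proved in Appendices A to D. Theorem 2 is proved in Appendix E.

### 4.1 The front bounds every trajectory

**Proposition 3.** *There is $\theta_0\in(0,1]$, depending only on $\tau$, with the following properties. Let $R$ be the return of a Markov policy, with mean $\mu$ and variance $\sigma^2$, and let $0\le\theta\le\lambda\le\theta_0$.*

*(a) $|\mathrm{EntRM}_{-\theta}[R]-\mu+\theta\sigma^2/2|\le C\theta^2\sigma^2$.*

*(b) Replacing $R$ by $\mu+\sigma Z$ changes $\Pr(R\le t)$ by at most $C/\sigma$, and changes $\mathbb E(t-R)_+$ and $\rho[R]$ by at most $C$.*

*(c) $\operatorname{sp}V_h^\theta\le C$ and $\operatorname{sp}(V_h^\theta-V_h^\lambda)\le C\lambda$.*

*(d) $\rho[R]\le q+C$ and $\max_{\pi\in\Pi^*}\rho[R^\pi]\ge q-C$, where*
$$q=\sup_{0<\theta\le\theta_0}\Big\{V_1^\theta(x_1)-\frac{k^2}{2\theta}\Big\}.$$

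The expression in braces is the Entropic Value at Risk objective at level $e^{-k^2/2}$, in place of the usual level $\alpha$.

**Definition.** A *chain of type $(W,L)$* is a Markov chain on finitely many nodes, arranged in layers $1,\dots,H+1$. From each layer it moves to the next one or dies. Each node has one of $L$ ordered *levels*, the level never decreases, and at most $W$ nodes share a layer and a level.

The chain *carries* a martingale $N=\sum_{h\le H}d_h$ if it starts at a fixed node $u_1$ and survives to the last layer, the law of $(d_h,u_{h+1})$ given the past depends only on $u_h$, and $\mathbb E[d_h\mid u_h]=0$. We then write
$$v_h=\mathbb E[d_h^2\mid u_h],\qquad Q=\sum_hv_h.$$

**Proposition 4.** *Let $H\ge C$ and $\pi\in\Pi_w$. With auxiliary randomness, the trajectory of $\pi$ defines a chain of type $(|\mathcal X|w,L)$, where $L\le C\ell^2$. This chain carries a martingale with $|d_h|\le C$ such that, with probability at least $1-H^{-2}$,*
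$$R^\pi\le q+N+k\sqrt Q+C\ell^2.$$

If $N$ were Gaussian given $Q$, we would have $\rho[N+k\sqrt Q]\le0$. So a policy can beat the front substantially only by making the risk it takes depend on the noise it has seen.

### 4.2 How much noise a small chain can track

Functions on nodes are set to $0$ after death. With $u'$ the successor of $u$, define
$$Pf(u)=\mathbb E[f(u')\mid u],\qquad\delta_f(u)=\mathbb E\big[\,|f(u')-Pf(u)|\;\big|\;u\big].$$
Let $S_u(f)$ be the expected sum of $\delta_f$ along the chain started at $u$. It is a seminorm in $f$. Call $f$ *excessive* if $0\le f\le1$ and $Pf\le f$. Let $K(W,L)$ be the least $K\ge1$ such that $S_u(f)\le K$ for all chains of type $(W,L)$, all $u$ and all excessive $f$. This is a finite-state analogue of the maximal variation of a bounded martingale [12].

**Proposition 5.** *We have $K(W,L)\le3L\,K(W,1)$ and*
$$K(W,1)\le\min\{(4WH)^{1/3},\;C_W\ell^{W+2}\}.$$

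Classical martingale Berry–Esseen bounds need $Q$ to be nearly deterministic [4]. In the next result, $Q$ may spread over all scales.

**Proposition 6.** *Let a chain of type $(W,L)$ carry a martingale with $|d_h|\le1$. Suppose that $|R'|\le CH$, and that $R'\le N+k\sqrt Q$ with probability at least $1-H^{-2}$. Then $\rho[R']\le C\,K(W,L)\,\ell^2$.*

**Proof of Theorem 1.** Since $G_\rho\le2H$, we may assume that $H$ is large. The first bound is Proposition 3(d). Next, apply Proposition 6 to $R^\pi-q-C\ell^2$, rescaled by the bound on $|d_h|$ in Proposition 4. This gives
$$\rho[R^\pi]\le q+C\ell^4K(W,1),$$
and Propositions 3(d) and 5 give the next two bounds.

Finally, the risk-neutral Bellman inequality shows that any return is at most $V^0_1(x_1)$ plus a martingale, with equality for $\pi_0^*$. The martingale has bounded increments by Proposition 3(c), so its variance is at most $CH$. This gives the last claim. ∎

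## 5 Limitations and Discussions

**Mixing.** Some assumption is necessary. Suppose that the first action either fixes all later rewards at $0$, or fixes them at $-1$ with probability $\alpha/2$ and at $\alpha/4$ otherwise. The second option has negative mean, so the front never takes it. Its VaR is nevertheless of order $H$.

**CVaR with intermediate memory.** Our CVaR bounds match as a function of the table size, but not for every pair $(w,H)$. For $\log^2H\le w\ll\sqrt H$, the worst-case gain lies between $w^{2/3}H^{1/6-o(1)}$ and $w^{1/3}H^{1/3+o(1)}$. We leave this gap open.

**Constants.** The level $\alpha$ is fixed. We have not optimized the logarithms or the dependence on $\alpha$, $\tau$ and $|\mathcal X|$, so the bounds are not numerical certificates for short horizons.

## 6 Conclusion

In mixing MDPs, the Optimality Front solves VaR and CVaR planning over Markov policies up to a constant. Any further improvement must be paid for with memory, and the size of the policy must grow at least as the cube of the improvement, up to logarithms.

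## A Proof of Proposition 3

Estimates of this kind are known for elliptic chains [8]. We give a direct proof under our assumption. We use the following fact: if $X$ and $Y$ have equal means, the identity $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\,\xi^{-2}d\xi$ gives
$$|\mathbb E(t-X)_+-\mathbb E(t-Y)_+|\le\int_0^\infty|\mathbb Ee^{i\xi X}-\mathbb Ee^{i\xi Y}|\,\xi^{-2}d\xi.\tag{1}$$

**Blocks.** Fix a Markov policy, a starting step and a law for the starting state $X_1$. Let $X_2,X_3,\dots$ be the states every $\tau$ steps. Add a constant $X_0$ at the beginning and a constant $X_n$ after the last step. Every kernel $P_j:X_{j-1}\to X_j$ has Dobrushin coefficient at most $1/4$. Hence, for centered $f(X_j)$,
$$\|\mathbb E[f(X_j)\mid X_{j-1}]\|_p\le\tfrac12\|f(X_j)\|_p,\qquad p\in\{2,\infty\}.\tag{2}$$
The case $p=\infty$ is immediate. For $p=2$, the self-adjoint kernel $P_j^*P_j$ also has coefficient at most $1/4$, which bounds its eigenvalues on centered functions.

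Write $R-\mu=\sum_jD_j$ for the Doob decomposition along blocks. Each $D_j$ depends only on $X_{j-1}$, $X_j$ and the rewards between them. We have $\sum_j\|D_j\|_2^2=\sigma^2$, and summing (2) gives $|D_j|\le10\tau$.

**The moment generating function.** For complex $|\beta|\le1/(1000\tau)$, put $F_j=e^{\beta D_j}-1$, so that $|F_j|\le2|\beta D_j|\le1/50$. We show by backward induction that
$$\mathbb E\big[e^{\beta\sum_{i>j}D_i}\mid X_j\big]=(1+e_j)\prod_{i>j}a_i,$$
where $e_j$ is a centered function of $X_j$ with $\|e_j\|_\infty\le1/2$. Start from $e_n=0$ and set
$$a_j=1+\mathbb E[F_j(1+e_j)],\qquad a_je_{j-1}=\mathbb E[e_j+F_j(1+e_j)\mid X_{j-1}]-(a_j-1).$$
Then $|a_j-1|\le0.03$, and (2) gives
$$\|e_{j-1}\|_p\le\tfrac23\|e_j\|_p+7|\beta|\,\|D_j\|_p.$$
For $p=\infty$ this closes the induction. For $p=2$ it gives $\sum_j\|e_j\|_2^2\le C|\beta|^2\sigma^2$. Moreover,
$$|a_j-1|\le|\beta|^2\|D_j\|_2^2+2|\beta|\|D_j\|_2\|e_j\|_2.$$
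So $\sum_j\log a_j$ is an analytic logarithm of $\mathbb Ee^{\beta(R-\mu)}$, bounded by $C\sigma^2$. By Cauchy's estimates, on the disc of half the radius,
$$\big|\log\mathbb Ee^{\beta(R-\mu)}-\beta^2\sigma^2/2\big|\le C|\beta|^3\sigma^2.\tag{3}$$

**(a), (b).** Real $\beta$ in (3) gives (a). For real $|\xi|\le c$, (3) gives
$$|\mathbb Ee^{i\xi(R-\mu)}-e^{-\xi^2\sigma^2/2}|\le C|\xi|^3\sigma^2e^{-\xi^2\sigma^2/4}.$$
Esseen's smoothing inequality and (1) yield the first two claims of (b), and hence the claim on CVaR. The claim on VaR follows from the first one if $\sigma\ge C$, and from Chebyshev's inequality otherwise.

**(c).** Take $X_1$ uniform. Up to a term independent of $x$,
$$\mathrm{EntRM}_\beta[R\mid X_1=x]=D_1(x)+\beta^{-1}\log(1+e_1(x)).$$
The right side is analytic and bounded, because $e_1=0$ at $\beta=0$. It is therefore $C$-Lipschitz on the smaller disc. Thus $\theta\mapsto V_h^\theta(x)-V_h^\theta(x')$ is a continuous selection from finitely many bounded $C$-Lipschitz functions, one for each deterministic policy. It is then bounded and $C$-Lipschitz itself.

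**(d).** Taking $\theta=\min(\theta_0,k/\sigma)$ in (a) gives $q\ge\mu-k\sigma-C$. Conversely, apply (a) to $\pi^*_{-\theta}$. For small $\theta_0$ this gives $V_1^\theta(x_1)\le\mu-\theta'\sigma^2/2$, with $\theta'=\theta(1-C\theta)\ge\theta/2$. Since $k\sigma\le\theta'\sigma^2/2+k^2/(2\theta')$, we get
$$\mu-k\sigma\ge V_1^\theta(x_1)-k^2/(2\theta)-C.$$
Both claims now follow from (b). ∎

## B Proof of Proposition 4

The appropriate risk parameter is $k/\sqrt Q$, which is known only at the end of the trajectory. We track an upper bound on it with a randomized counter in the style of [14].

**The chain.** Fix a small constant $\lambda_0\le\theta_0$ and let $M=\lceil8\ell+16k^2\rceil$. The counter $n_h$ starts at $0$. Put $\lambda_h=\lambda_02^{-\lfloor n_h/M\rfloor}$ and $u_h=(h,x_h,m_h,n_h)$. Decompose
$$r_h+V_{h+1}^{\lambda_h}(x_{h+1})-V_h^{\lambda_h}(x_h)=\mu_h+d_h,$$
where $\mu_h$ is the conditional mean given $u_h$. Proposition 3(c) gives $|d_h|\le C$.

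While $\lambda_h>1/H$, the counter increases by one with probability $p_h=\lambda_h^2v_h\le1$, using fresh randomness. Afterwards $p_h=0$. Taking the counter as the level gives $L\le C\ell^2$.

Let $\iota_h=n_{h+1}-n_h$. Both $\exp\sum(p_h/2-\iota_h)$ and $\exp\sum(\iota_h-2p_h)$ are supermartingales. By the first, with probability at least $1-H^{-4}$,
$$\sum_h\lambda_h^2v_h\le C\ell^2.\tag{4}$$
By the second, each completed run of $M$ increments has $\sum p_h\ge M/4$, except with probability $e^{-M/2}\le H^{-4}$. If $\lambda_H<\lambda_0$, the run with parameter $2\lambda_H$ was completed, and so $\lambda_H^2Q\ge M/16\ge k^2$. Outside these exceptional events, therefore,
$$\theta_*:=\min(\lambda_0,k/\sqrt Q)\le\lambda_H.\tag{5}$$

**Comparison with a fixed parameter.** Fix $\theta>0$ and consider the steps with $\lambda_h\ge\theta$. For $\lambda\ge\theta$, write
$$V_h^\theta(x)-V_h^\lambda(x)=o_h(\lambda)+y_h(\lambda,x),$$
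where $o_h(\lambda)$ is the minimum over $x$. Proposition 3(c) gives $0\le y_h\le B\lambda$ for a constant $B$. The Bellman operators are monotone, commute with adding constants, and decrease with risk aversion. Hence $o_h(\lambda)\ge o_{h+1}(\lambda)$.

Put $e_h=o_h(\lambda_h)-o_{h+1}(\lambda_h)\ge0$, $Y_h=y_h(\lambda_h,x_h)$ and $Y_h'=y_{h+1}(\lambda_h,x_{h+1})$. Then
$$\zeta_h:=r_h+V^\theta_{h+1}(x_{h+1})-V_h^\theta(x_h)=\mu_h-e_h+d_h+Y_h'-Y_h.\tag{6}$$

Expectations and variances in the rest of this step are conditional on the past. The Bellman equation gives $\mathbb Ee^{-\theta\zeta_h}\ge1$. Since $\zeta_h-\mathbb E\zeta_h$ is bounded, this implies
$$\mathbb E\zeta_h\le\tfrac\theta2(1+C\theta)\operatorname{Var}\zeta_h.$$
The same argument at $\lambda_h$ gives $\mu_h\le C\lambda_hv_h$. Also,
$$\operatorname{Var}\zeta_h\le(1+\lambda_h)v_h+(1+1/\lambda_h)\,\mathbb E(Y_h'-Y_h)^2.$$
As $\theta\le\lambda_h\le1$, there is a constant $C_*$, independent of $\lambda_0$, such that
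$$\mathbb E(Y_h'-Y_h)-C_*\mathbb E(Y_h'-Y_h)^2\le g_h:=\tfrac\theta2v_h+C_*\lambda_h^2v_h-\mu_h+e_h.$$
Here $g_h$ is determined by $u_h$, and $g_h\ge-C\lambda_hv_h$.

Let $\Psi(y)=1+y-C_*y^2$, and take $\lambda_0\le1/(2BC_*)$. On $[0,B\lambda_h]$ we have $0\le\Psi'\le1$, $1\le\Psi\le1+B\lambda_h$ and $1-C\lambda_h\le\Psi'/\Psi\le1$. Consequently,
$$\mathbb E\Psi(Y_h')\le\Psi(Y_h)+\Psi'(Y_h)g_h\le\Psi(Y_h)\exp(g_h+C\lambda_h^2v_h).$$
The running product of the factors $e^{-g_h-C\lambda_h^2v_h}\Psi(Y'_h)/\Psi(Y_h)$, stopped when $\lambda_h<\theta$, is thus a supermartingale.

We have $Y_h'=Y_{h+1}$ except when $\lambda_h$ halves. So $\prod_h\Psi(Y_h')/\Psi(Y_h)\ge e^{-2B\lambda_0}$ and $\sum_h(Y_h'-Y_h)\le2B\lambda_0$. Apply Markov's inequality to the supermartingale and sum (6). Except with probability $H^{-4}$, on the event $\theta\le\lambda_H$,
$$R^\pi\le V_1^\theta(x_1)+N+\tfrac\theta2Q+C\sum_h\lambda_h^2v_h+C\ell.\tag{7}$$

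**Choice of the parameter.** Take a union bound in (7) over $\theta\in\{1,1/2,\dots,1/H\}$. For large $H$, this grid contains $\theta=1/\lceil1/\theta_*\rceil$, because $Q\le CH$. By (5), this choice is at most $\lambda_H$. It also satisfies
$$\frac{\theta Q}2+\frac{k^2}{2\theta}\le k\sqrt Q+C.$$
Substituting (4) and $V_1^\theta(x_1)\le q+k^2/(2\theta)$ in (7) proves the claim. The failure probabilities sum to at most $H^{-2}$. ∎

## C Proof of Proposition 5

Let $f$ be excessive.

**Levels.** The restriction of $f$ to one level is excessive for the chain killed on leaving that level. Restricting changes $\delta_f(u)$ by at most twice the probability of leaving from $u$. Each level therefore contributes at most $K(W,1)+2\le3K(W,1)$.

**The cube root.** Start at $u_0$, let $p_u$ be the probability of visiting $u$, and put $g=f-Pf\ge0$. Telescoping gives $\sum_up_ug(u)=f(u_0)\le1$. Similarly,
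$$\sum_up_u\delta_f(u)^2\le\sum_up_u\big(P(f^2)-(Pf)^2\big)(u)\le-f(u_0)^2+2\sum_up_ug(u)\le1.$$

Now run two independent copies $u_h,\tilde u_h$ from $u_0$, and let $D_h=|f(u_h)-f(\tilde u_h)|$. By Jensen's inequality, the conditional mean of $D_{h+1}-D_h$ is always at least $-g(u_h)-g(\tilde u_h)$. If $u_h=\tilde u_h=u$, then $D_h=0$, and Jensen's inequality in one copy shows that this mean is at least $\delta_f(u)$. Since $D$ vanishes at the start and after death, summing gives
$$\sum_up_u^2\,\delta_f(u)\le2.$$
There are at most $2WH$ nodes, so Hölder's inequality yields
$$S_{u_0}(f)=\sum_u\big(p_u\delta_f(u)^2\big)^{1/3}\big(p_u^2\delta_f(u)\big)^{1/3}\le(4WH)^{1/3}.$$

**Bounded width.** We use the first-level case of the Fourier growth theorem of [7]. If $g:\{\pm1\}^n\to\{0,1\}$ is computed by an ordered read-once branching program of width $W$, and $\varepsilon$ is uniform, then
$$\sum_i|\mathbb E[g(\varepsilon)\varepsilon_i]|\le C_W(\log n)^W.$$

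At each visited node $u$, raise a flag with probability $(f-Pf)(u)/(2-Pf(u))\le1/2$. Let $F_h=f(u_h)$ up to and including the first flagged node, and $F_h=2$ afterwards. Then $F$ is a martingale on a chain with at most $W+2$ states per layer. It ends in $\{0,2\}$, so a flag is raised with probability at most $1/2$.

Until then, the expected absolute increment of $F$ at $u$ is at least $\delta_f(u)/4$. Here we used $\mathbb E|X-\mathbb EX|\le2\mathbb E|X-t|$, valid for all $t$. Restarting after the flag gives
$$\max_uS_u(f)\le8\max_u\mathbb E_u\sum_h|F_{h+1}-F_h|.$$

Generate each transition of this new chain from a uniform variable $U_h\in[0,1]$, with successors sorted by their value of $F$. Put $\varepsilon_h=\operatorname{sign}(U_h-\frac12)$. Conditionally on the past, $\mathbb E[\varepsilon_hF_{h+1}]$ is the mean distance from $F_{h+1}$ to its median. Hence
$$\mathbb E\sum_h|F_{h+1}-F_h|\le2\sum_h\mathbb E[\varepsilon_hF_{\rm end}].$$
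Given all the $|U_h-\frac12|$, the variable $F_{\rm end}/2$ is computed from $\varepsilon$ by a branching program of width $W+2$. The cited theorem finishes the proof. ∎

We also need a version for functions that start small.

**Lemma 7.** *If $f$ is excessive and $K=K(W,L)$, then $S_u(f)\le CK(\ell f(u)+H^{-3})$.*

*Proof.* Let $n=\lceil3\log_2H\rceil$. Write $f$ as the sum of $f\wedge2^{-n}$ and the functions $g_t=f\wedge2t-f\wedge t$, for $t=2^{-1},\dots,2^{-n}$. Each $(f\wedge t)/t$ is excessive. So the first term contributes at most $KH^{-3}$, and $S_{u'}(g_t)\le3Kt$ from every node $u'$.

The chain reaches $\{f>t\}$ with probability at most $f(u)/t$. Before it does, $\delta_{g_t}\le2Pg_t$ is at most $2t$ times the probability of entering that set at the next step. Thus $S_u(g_t)\le(3K+2)f(u)$. Sum over $t$. ∎

## D Proof of Proposition 6

We may assume that $H$ is large. Put $K=K(W,L)$ and $s=C_1K$, where $C_1\ge2$ is a large absolute constant. Killing a chain more often preserves its type.

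Given the trajectory, *mark* each step $h$ independently with probability $\kappa_h=v_h/s^2$. Let $b_h$ be the indicator of a mark, and define
$$T=\sum_hb_h,\qquad\sigma=s\sqrt T,\qquad X=N+k\sigma,\qquad Y=\sigma(Z+k),$$
with $Z$ independent of everything else. Note that $\mathbb E\sigma^2=\mathbb EQ\le H$.

**Lemma 8.** *For $0<|\xi|\le c/s$,*
$$|\mathbb Ee^{i\xi X}-\mathbb Ee^{i\xi Y}|\le C|\xi|K\ell\,\big(\mathbb Ee^{-c\xi^2\sigma^2/\ell}+H^{-3}\big).$$

*Proof.* Put $\eta=|\xi|s$, $\gamma=e^{-\eta^2/2}$ and $J=\lceil64\ell/\eta^2\rceil$. The difference to be bounded is $\mathbb E[(e^{i\xi N}-\gamma^T)e^{i\xi k\sigma}]$. Split $e^{i\xi ks\sqrt t}=g(t)+\tilde g(t)$, where
$$g(t)=e^{i\xi ks\sqrt t}\min\{1,(2-t/J)_+\}.$$
Then $\tilde g(t)=0$ for $t\le J$, $g(t)=0$ for $t\ge2J$, and
$$|g(t+1)-g(t)|\le k\eta/\sqrt{t+1}+1/J.\tag{8}$$

**Step 1: many marks.** Cut the trajectory after each marked step. For a piece starting at $u$, let $N'$ be the sum of its increments. Let its *label* $e$ be the node reached after the mark, or $\varnothing$ if no mark occurs. Given all the labels, $T$ is fixed and the pieces are independent. Put $\psi=|\mathbb E_u[e^{i\xi N'}\mid e]|$. We claim that
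$$\mathbb E_u[\psi;\,e\ne\varnothing]\le1-\eta^2/16.\tag{9}$$

This is clear if $\Pr_u(e\neq\varnothing)\le1/2$, so suppose otherwise. Let $Q'$ be the sum of the $v_h$ over the piece. Then
$$\mathbb E_uN'^2=\mathbb E_uQ'=s^2\Pr\nolimits_u(e\ne\varnothing)\ge s^2/2.$$
Since $\mathbb EQ'\le s^2$ from every node, we have $\mathbb E_uQ'^2\le2s^4$. The Burkholder–Rosenthal inequality then gives $\mathbb E_uN'^4\le Cs^4$.

Let $E$ be a set of labels not containing $\varnothing$. The function $f(u)=\Pr_u(e\in E)$ is excessive for the chain killed at its first mark. Expand $\mathbb E_u[N'\mathbf 1_{e\in E}]$ over steps. The marked step contributes at most $1$ in absolute value. Because $d_h$ is centered and bounded by $1$, the unmarked steps contribute at most $S_u(f)\le K$, computed in the killed chain.

As $\mathbb E_uN'=0$, the same bound holds for the complement of $E$. Hence $\mathbb E_u|\mathbb E_u[N'\mid e]|\le4K$. By Hölder's inequality, for large $C_1$,
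$$\mathbb E_u\big(\mathbb E_u[N'\mid e]\big)^2\le(4K)^{2/3}(Cs^4)^{1/3}\le s^2/4.$$
So $\mathbb E_u\operatorname{Var}(N'\mid e)\ge s^2/4$. With $N''$ a conditionally independent copy of $N'$,
$$1-\mathbb E_u\psi^2=\mathbb E_u[1-\cos\xi(N'-N'')]\ge\eta^2/4-C\eta^4\ge\eta^2/8.$$
This proves (9).

Iterating (9) over the first $J$ pieces bounds the contribution of $\tilde g$ by $(1-\eta^2/16)^J+\gamma^J\le2H^{-4}$. That contribution vanishes unless $J<H$, which forces $\eta\ge H^{-1/2}$. It is therefore at most $2\eta H^{-3}$.

**Step 2: replacing increments by marks.** Use the subscripts $<h$, $\le h$ and $>h$ for partial sums. Lindeberg's telescoping gives
$$\mathbb E[(e^{i\xi N}-\gamma^T)g(T)]=\sum_h\mathbb E\big[e^{i\xi N_{<h}}(e^{i\xi d_h}-\gamma^{b_h})\gamma^{T_{>h}}g(T)\big].$$
Let $\omega_h=\mathbb E[e^{i\xi d_h}\mid u_h]=1-\kappa_h\eta^2/2+O(\kappa_h\eta^3)$. Split the middle factor into $\omega_h-\gamma^{b_h}$ and $e^{i\xi d_h}-\omega_h$.

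For the first part, put $T'=T-b_h$. Averaging $(\omega_h-\gamma^{b_h})g(T)$ over $b_h$ alone gives
$$\big(\omega_h-1+\kappa_h(1-\gamma)\big)g(T')+\kappa_h(\omega_h-\gamma)\big(g(T'+1)-g(T')\big).$$
By (8), this has modulus at most $C\kappa_h\eta^3\mathbf 1_{T'\le2J}$. Inside the expectation we may replace $\kappa_h$ by $b_h$, and $\sum_hb_h\gamma^{T_{>h}}\le1/(1-\gamma)\le C/\eta^2$. The first part therefore totals at most
$$C\eta\Pr(T\le2J+1)\le C\eta\,\mathbb Ee^{-T/J}.$$

**Step 3: the effect of memory.** For the second part, write
$$\gamma^yg(t+y)=\sum_{j\ge0}c_j(t)\mathbf 1_{y\le j},\qquad c_j(t)=\gamma^jg(t+j)-\gamma^{j+1}g(t+j+1).$$
Here $c_j(t)=0$ when $t+j\ge2J$, and (8) gives $\sum_j\sup_t|c_j(t)|\le C$. We apply this with $t=T_{\le h}$ and $y=T_{>h}$.

Let $f_j(u)=\Pr_u(T\le j)$, where $T$ counts the marks from $u$ onward. The factor $e^{i\xi d_h}-\omega_h$ is centered given the past and $b_h$, and has modulus at most $2|\xi|$. So the second part totals at most
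$$C|\xi|\max_{j\le2J}\;\sum_h\mathbb E\big[\mathbf 1_{T_{<h}\le2J}\,\delta_{f_j}(u_h)\big].\tag{10}$$

Now kill the chain at each mark with probability $1-e^{-1/J}$, and denote the quantities of this chain by a tilde. Given the path and the marks, it survives to step $h$ with probability $e^{-T_{<h}/J}\ge e^{-2}\mathbf 1_{T_{<h}\le2J}$. It survives each single step with probability at least $1/2$, so $\delta_{f_j}\le4\tilde\delta_{f_j}$. The sum in (10) is thus at most $4e^2\tilde S_{u_1}(f_j)$.

Write $f_j=f^+-f^-$, where
$$f^+(u)=\mathbb E_ue^{-(T-j)_+/J},\qquad f^-(u)=\mathbb E_u\big[e^{-(T-j)/J}\mathbf 1_{T>j}\big].$$
Both are excessive for the killed chain. Indeed, if $b$ is the mark indicator of the first step, then $b+(T-b-j)_+\ge(T-j)_+$ and $\mathbf 1_{T-b>j}\le\mathbf 1_{T>j}$. For $j\le 2J$, both are at most $e^2\mathbb Ee^{-T/J}$ at $u_1$. By Lemma 7, (10) is at most
$$C|\xi|K(\ell\,\mathbb Ee^{-T/J}+H^{-3}).$$
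Since $T/J\ge c\xi^2\sigma^2/\ell$, the three steps together prove the lemma. ∎

**From $R'$ to $X$.** Given the trajectory, $T$ is a sum of independent Bernoulli variables with mean $Q/s^2$. Chernoff's bound gives $\sqrt Q\le\sigma+s\sqrt{6\ell}$ with probability at least $1-H^{-3}$. Hence
$$\Pr(R'>X+CK\sqrt\ell)\le2H^{-2}.\tag{11}$$

**CVaR.** The variables $X$ and $Y$ have equal means and second moments at most $CH$. In (1), the range $\xi\le1/H$ therefore contributes at most $C$. The range $\xi\ge c/s$ contributes at most $CK$. By Lemma 8, the remaining range contributes at most $CK\ell^2$.

Conditionally on $\sigma$, the variable $Y$ has CVaR zero. So $t-\mathbb E(t-Y)_+/\alpha\le0$ for every $t$, and $\mathrm{CVaR}_\alpha[X]\le CK\ell^2$. By (11) and Cauchy–Schwarz, $\mathbb E(R'-X-CK\sqrt\ell)_+\le C$. The claim follows.

**VaR.** Let $\Delta=C_2K\ell$ with $C_2\ge1$, let $\Delta'=3\Delta\sqrt\ell$, and let $Z'$ be another independent standard Gaussian. Put $m=\mathbb E\min(1,\Delta'/\sigma)$. Since $\mathbb E\sigma^2\le H$, we have $m\ge c/\sqrt H$. Conditioning on $\sigma$ and using $k=z$,
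$$\Pr(Y+\Delta Z'\le\Delta')\ge\mathbb E\,\Phi\Big(-z+\frac{\Delta'}{\sigma+\Delta}\Big)\ge\alpha+cm.$$
By Fourier inversion and Lemma 8, replacing $Y$ by $X$ changes this probability by at most
$$\int_{\mathbb R}|\mathbb Ee^{i\xi X}-\mathbb Ee^{i\xi Y}|\frac{e^{-\Delta^2\xi^2/2}}{|\xi|}d\xi\le CK\ell\;\mathbb E\min\Big(\frac1\Delta,\frac{\sqrt\ell}\sigma\Big)+CH^{-3}\le\frac{Cm}{C_2}+CH^{-3}.$$
Here the range $|\xi|>c/s$ contributes only $Ce^{-c\ell^2}$. Also, $\Pr(\Delta Z'<-\Delta')\le H^{-3}$. For large $C_2$ we obtain
$$\Pr(X\le2\Delta')\ge\alpha+c/\sqrt H.$$
Together with (11), this gives $\mathrm{VaR}_\alpha[R']\le CK\ell^{3/2}$. ∎

## E Proof of Theorem 2

### E.1 Sensors

A *$(w,n,A)$-sensor* is a randomized, time-dependent automaton with at most $w$ states at each step. It reads $n$ independent fair signs, with sum $N$, and ends with a fair sign $Y$ such that $\mathbb E[YN]\ge A$.

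We may assume that, in every state, reading $+1$ gives at least as large an expected output as reading $-1$. Swapping the two transitions where this fails preserves the law of the states and can only increase $\mathbb E[YN]$. For such a sensor,
$$\psi'\ge\kappa\ge0\ \text{ on }\mathbb R\quad\Longrightarrow\quad\mathbb E[Y\psi(N)]\ge\kappa A.\tag{12}$$
To see this, note that the $h$-th Doob increment of $\psi(N)-\kappa N$ is the $h$-th sign times a nonnegative predictable factor. Its correlation with $Y$ is therefore nonnegative.

**The walk.** Sum $b^2$ signs, stopping at $\pm b$, and call the result $S$. Output a sign with conditional mean $S/b$. Then $\mathbb E[YN]=\mathbb ES^2/b$. If $p$ is the probability of stopping, then $\mathbb ES^2\ge pb^2$. Also, $\mathbb ES^2$ is the expected number of signs summed, which is at least $(1-p)b^2$. This gives a $(3b,b^2,b/2)$-sensor.

**Using the clock.** Following the idea of [5], we turn a $(w,n,A)$-sensor into a $(w+6b,\,3b^3n,\,Ab/2)$-sensor. Give each of the at most $3b^3$ pairs (time, position) of the walk its own slot of $n$ inputs, ordered by time. In the slot of the current pair, run the given sensor and use its output as the next sign of the walk. The clock identifies the pair, so it need not be stored. In all other slots, wait and store the pair, which takes at most $2(2b+1)\le6b$ states.

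Condition on the signs fed to the walk. An unused slot then has mean sum zero, and a used slot has mean sum $\mathbb E[YN]$ times its output. So the correlations multiply.

Take $n=\lfloor H/\ell^2\rfloor$ and $\ell^2\le w\le\sqrt H$. Start from the walk with $b_1=\min(\lfloor w/6\rfloor,\lfloor\sqrt n\rfloor)\ge cw/\ell$. Compose with $b=\lfloor\sqrt w\rfloor$ as long as the length stays at most $n$. Then compose once more with the largest $b\ge1$ that fits, if there is one.

This uses $D\le1+\ell/\log w$ compositions, and the final length lies in $[n/8,n]$. For large $H$, the number of states is at most $w/2+6D\sqrt w\le w$. Since $2\cdot3^{1/3}<3$, the correlation is at least
$$\tfrac14\,3^{-D}(b_1n)^{1/3}\ge c\,a.\tag{13}$$
Unused inputs at the end are ignored.

**Bounded memory.** Here we iterate the tribes function [3], as is standard for the coin problem [6]. Split $j2^{j-1}$ runs of a given sensor into groups of $j$. Declare success if some group outputs only $+1$. This needs two extra states, "current group failed" and "success".

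Success has probability at most $1/2$, and its indicator has correlation at least $2^{-j-1}$ with each output. Return $+1$ on success, and otherwise a random sign whose nonpositive mean makes the result fair. The correlation is multiplied by at least $j/4$ and the length by at most $4^j$.

Apply this $D=\lfloor w/2\rfloor-1$ times to the trivial $(2,1,1)$-sensor, with $j=\lfloor(\log_4n)/D\rfloor$. The resulting correlation is at least
$$c_w\,\ell^{\lfloor w/2\rfloor-1}.\tag{14}$$

### E.2 From a sensor to a policy

The MDP has one state. Its first $n$ rewards are fair signs, with sum $N$. Let $m=H-n$ and $\epsilon\in(0,1]$, and put
$$\sigma_0=\sqrt m/4,\qquad\sigma_1=(1+\epsilon)\sigma_0,\qquad s_i=\sqrt{n+\sigma_i^2},\qquad\mu_i=k(s_i-s_0).$$
At each of the last $m$ steps, action $i\in\{0,1\}$ pays $\mu_i/m\pm\sigma_i/\sqrt m$ with equal probabilities. These rewards lie in $[-1,1]$ for large $H$.

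For a deterministic Markov policy, $\mu-k\sigma$ is convex in the number of uses of action $1$, and equals $-ks_0$ at both ends. By Proposition 3(b), the front achieves at most $-ks_0+C$.

Our policy runs a $(w,n,A)$-sensor on the first $n$ rewards. It then plays action $0$ throughout if $Y=1$, and action $1$ otherwise. Let $R$ be its return, and put $t=-zs_0$ and $t_i(y)=(t-\mu_i-y)/\sigma_i$. Uniformly in $\epsilon$ and in $|y|\le\sqrt H/\ell^{1/4}$,
$$t_0(y)=-z+o(1),\qquad t_0(y)-t_1(y)=\frac{\epsilon}{1+\epsilon}\,(k-z+o(1)).\tag{15}$$
The sum $N$ leaves this range with probability at most $2e^{-\ell^{3/2}/2}$. Extending $\psi$ linearly outside the range, we may therefore apply (12), with error $o(1/H)$, after checking its hypothesis on this range only.

**VaR.** Take $\epsilon=1$, $F_i=\Phi\circ t_i$ and $\psi=(F_1-F_0)/2$. Since $k=z$ and $\sigma_1=2\sigma_0$, (15) gives $\psi'\ge c/\sqrt H$. Apply Proposition 3(b) to the last $m$ steps and to the two constant policies. It shows that $\mathbb EF_i(N)=\alpha+O(H^{-1/2})$ and that, for $x\ge0$,
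$$\Pr(R\le t+x)\le\alpha-\mathbb E[Y\psi(N)]+\frac{C(1+x)}{\sqrt H}\le\alpha-\frac{cA-C(1+x)}{\sqrt H}.$$
Once $A$ exceeds a constant, the policy beats the front by at least $cA$.

**CVaR.** Take $F_i(y)=\mathbb E(t-\mu_i-y-\sigma_iZ)_+$ and again $\psi=(F_1-F_0)/2$. Since $k>z$, (15) gives
$$\psi'=\tfrac12\big(\Phi(t_0)-\Phi(t_1)\big)\ge c\epsilon.$$
The function $x\mapsto x-\mathbb E(x-\mu_i-s_iZ)_+/\alpha$ has second derivative $O(H^{-1/2})$. It attains its maximum $-ks_0$ within $C\epsilon\sqrt H$ of $t$. Using Proposition 3(b) as before,
$$\mathrm{CVaR}_\alpha[R]\ge t-\tfrac1\alpha\mathbb E(t-R)_+\ge-ks_0+c\epsilon A-C\epsilon^2\sqrt H-C.$$
Choose $\epsilon$ to be a small constant times $A/\sqrt H$, which is allowed since $A\le\sqrt n$. The policy then beats the front by at least $cA^2/\sqrt H-C$.

Finally, insert (13) in both bounds and (14) in the VaR bound. The resulting gains tend to infinity with $H$, so the additive constants are absorbed. This proves Theorem 2. ∎
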